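\documentclass[aps]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Partial synchronization as an attractor: the supercritical onset in
infinite ensembles of integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the thermodynamic limit of identical, noiseless, suprathreshold leaky
integrate-and-fire neurons coupled by excitatory $\alpha$-pulses, close to the
point where the splay state loses stability. For every coupling $0<g<1$ we
construct the bifurcating partially synchronized states, and we prove that they
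are nonlinearly stable whenever the bifurcation is nondegenerate and
supercritical. At weak coupling we verify this condition and determine the
dynamics globally. Just above threshold, every solution of finite entropy
converges weakly either to the partially synchronized orbit or to the splay
state, and among square-integrable initial conditions the second outcome is
confined to a meagre set. The problem has no spectral gap, and the proof rests
on a Lyapunov functional built from a relative entropy. For weak leak, the
bifurcation is supercritical if $g<4/5$ and subcritical if $g>4/5$. Along the
local branch the single-neuron dynamics is conjugate to a rigid rotation, even
at resonances.
\end{abstract}
\maketitle

\section{Introduction}

A large ensemble of oscillators can sustain a rhythm that none of its members
follows. To explain such a rhythm, one has to show that it solves the
macroscopic equations and also that the ensemble relaxes to it. Two relaxation
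mechanisms are well understood. Quenched disorder produces phase mixing, which
underlies the rigorous theory of the Kuramoto transition \cite{K84,C15,D16}.
Noise opens a spectral gap and gives access to the usual bifurcation theory
\cite{CTV21,FV27}. Identical deterministic units have neither mechanism.

The standard example of a collective rhythm in this last setting is partial
synchronization (pS), found by van Vreeswijk \cite{V96} in leaky
integrate-and-fire (LIF) neurons. When the pulses become narrow enough, the
asynchronous ``splay'' state is destabilized \cite{AV93} and the mean field
starts to oscillate, at a frequency different from that of the neurons. Mohanty
and Politi \cite{MP06} derived exact macroscopic equations for this regime and
reduced them to ordinary differential equations for weak leak. They observed a
supercritical onset and interspike intervals shorter than the collective period.
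They also saw no locking between the two frequencies, a fact which they left
open. Later, Rosenblum and Pikovsky \cite{RP07} found a solvable model of pS with
nonlinear coupling. Politi and Rosenblum \cite{PR15} described the weakly coupled
LIF ensemble by a phase model and computed the onset of pS in a two-mode
truncation. Clusella, Politi and Rosenblum \cite{CPR16} computed numerically the
spectrum of pS in a biharmonic model. Rigorous global results are known for
instantaneous pulses \cite{MS13,CDRZ24}, where they concern the splay state and
the blow-up of the firing rate. We know of no proof that pS attracts nearby
solutions in the LIF model.

The obstacle is already present in the splay state, whose $k$th mode is damped
at a rate of order $1/k^2$ \cite{AV93,CPT09}. The spectrum thus approaches the
imaginary axis, while the nonlinearity loses a derivative, so that the Hopf and
centre manifold theorems do not apply.

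Here we construct a Lyapunov functional for the full macroscopic dynamics near
the transition. Its main term is the entropy of the ensemble relative to a pS
state of slowly varying amplitude and phase. The functional decreases even if the
density has fine structure of arbitrarily large entropy. It yields the nonlinear
stability of pS near any nondegenerate supercritical onset and, at weak coupling,
convergence to pS from generic initial conditions of any size. The general tools
are borrowed: relative entropy \cite{D79,Y91}, modulation along a family of
solutions \cite{W85}, and the solution of equations with loss of derivatives by
positivity \cite{M66,K84b}.

The results are stated in Sec.~\ref{s:model}. Sections~\ref{s:splay} and
\ref{s:ps} treat the splay and pS states, and Sec.~\ref{s:lyap} contains the
Lyapunov functional. The limits of weak coupling and weak leak are analysed in
Sec.~\ref{s:pert}.

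\section{Modelling the LIF ensemble}\label{s:model}

We measure time in units of the inverse leak. The force field is then
$F(\phi,E)=a+1-\phi+gE$, with $a>0$ and $0<g<1$, and the weak-leak limit of
Ref.~\cite{MP06} is $a\to\infty$. A neuron fires at $\phi=1$ and is reset to
$\phi=0$. The density $\rho(\phi,t)$, the firing rate $J$ and the mean field $E$
obey
\begin{equation}\label{model}
\begin{gathered}
\partial_t\rho+\partial_\phi(F\rho)=0,\qquad
J=F(1,E)\rho(1,t)=F(0,E)\rho(0,t),\\
\dot E=\alpha(Q-E),\qquad \dot Q=\alpha(J-Q).
\end{gathered}
\end{equation}
A state is a triple $X=(\rho,E,Q)$, with $\rho$ a probability density on $(0,1)$
and $E,Q\ge0$.

Solutions are understood along characteristics. While $a+gE>0$, the firing times
are Lipschitz functionals of $E$, and $E$ is a superposition of the Lipschitz
pulses $\alpha^2t_+\e^{-\alpha t}$ emitted at those times. A short-time
contraction therefore gives existence, uniqueness and continuous dependence, in
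both directions of time. If $\bar\phi\in[0,1]$ is the mean potential, then
$\tilde Q=Q+\alpha\bar\phi$ satisfies
$d\tilde Q/dt=\alpha[a+1+(\alpha-1)\bar\phi+gE-\tilde Q]$. Since $g<1$, the pair
$(E,\tilde Q)$ solves a stable linear system with bounded input. Solutions are
thus global forwards in time, and $E,Q$ are eventually bounded by a constant
independent of the initial condition.

Along a characteristic, $\log\rho$ grows at unit rate and jumps at each reset by
\begin{equation}\label{psi}
\psi(E)=\log\frac{a+gE}{a+1+gE}.
\end{equation}
In particular, finite entropy, $\int\rho\log\rho<\infty$, is preserved. Let $\cX$
be the set of states with $\rho\in L^2$ and $E,Q>0$, with the topology of
$L^2\times\mathbb R^2$. It is a Baire space. The time-$t$ map acts on $\rho$ by a
change of variables whose Jacobian is bounded above and below, so it is
continuous on $\cX$. It is also open, by backward solvability.

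We write $H(\rho|\tilde\rho)=\int\rho\log(\rho/\tilde\rho)$. The difference
$Y=(\delta\rho,\delta E,\delta Q)$ of two states is measured by
\[
\|Y\|^2=\int_0^1N^2\,d\phi+\delta E^2+\delta Q^2,\qquad
N(\phi)=\int_0^\phi\delta\rho .
\]
A solution \emph{converges} to a set if its distance from the set tends to zero
in this norm. For the density, this is weak convergence.

The splay state $X_0$ has period $T$, the unique root of $aT+g=T/(\e^T-1)$, and
\[
E_0=Q_0=\frac1T,\qquad \rho_0=\frac1{T(u_0-\phi)},\qquad
u_0=a+1+\frac gT=\frac1{1-\e^{-T}} .
\]
Put $b=1-g\sinh T/T$, which is positive because $g<T/(\e^T-1)$, and define
\begin{equation}\label{Theta}
\omega_*(\alpha)=\sqrt{b\alpha^2+2\alpha},\qquad
\Theta(\alpha)=\omega_*T+2\arctan
\frac{g(\cosh T-1)\,\omega_*}{T(2b\alpha+3+b+2/\alpha)} .
\end{equation}
We shall see that the instability threshold $\alpha_c$ is the unique root of
$\Theta=2\pi$. We set $\omega_c=\omega_*(\alpha_c)$.

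\begin{theorem}[The pS branch]\label{t1}
Let $a>0$, $0<g<1$ and $m\ge4$. For $z$ in a small complex disc there are states
$\hat X(z)$, with positive densities of class $C^m$ in $(\phi,z)$, and $C^m$
functions $\hat\alpha,\hat\omega,\hat\mu>0$ of $|z|^2$, such that
$\hat X(0)=X_0$, $\hat\alpha(0)=\alpha_c$, and $\hat X(z\e^{i\hat\omega t})$
solves (\ref{model}) with $\alpha=\hat\alpha$. For $z\ne0$ the mean field is
nonconstant, with period $P=2\pi/\hat\omega$, and every interspike interval is
shorter than $P$. The map from one spike of a neuron to the next, taken modulo
$P$, is $C^m$ conjugate to the rigid rotation with rotation number
$1-g\hat\mu/2\pi$.
\end{theorem}

Let $\kappa=\hat\alpha'(0)$. We call the onset supercritical if $\kappa>0$ and
subcritical if $\kappa<0$. In the first case the branch contains exactly one
periodic orbit $\Gamma$ for each $\alpha$ slightly above $\alpha_c$.

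\begin{theorem}[Nonlinear stability]\label{t2}
Let $a>0$ and $0<g<1$, and assume $\kappa>0$. There is $\eta>0$ such that the
following holds whenever $\alpha-\alpha_c$ is positive and small enough.

(i) Every solution of finite entropy that eventually stays in
$\|X-X_0\|\le\eta$ converges to $\Gamma$ or to $X_0$.

(ii) Let $d(X)=\min_{\tilde X\in\Gamma}
[H(\rho|\tilde\rho)+|E-\tilde E|+|Q-\tilde Q|]$. For every $\epsilon>0$, a
solution with $d(X(0))$ small enough satisfies $d(X(t))<\epsilon$ for all
$t\ge0$ and converges to $\Gamma$.

(iii) The initial conditions in $\cX$ that converge to $X_0$ form a meagre set.
\end{theorem}

\begin{theorem}[Direction of the bifurcation]\label{t3}
(i) For every $a>0$, one has $\kappa>0$ if $g$ is small enough.
(ii) For every $g\ne4/5$ in $(0,1)$, $\kappa$ has the sign of $4-5g$ if $a$ is
large enough.
In both cases the rotation number is a strictly monotone $C^m$ function of
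$\alpha$ near the onset, except possibly for one value of $a$ in (i).
\end{theorem}

\begin{theorem}[Global attraction]\label{t4}
For every $a>0$ there are $g_0,\epsilon_0>0$ such that, if $0<g<g_0$ and
$0<\alpha-\alpha_c<\epsilon_0$, every solution of finite entropy converges to
$\Gamma$ or to $X_0$. Every initial condition in $\cX$ outside a meagre set
converges to $\Gamma$.
\end{theorem}

The last theorem needs estimates that survive the limit $g\to0$. We therefore fix
$a$ and $g_1<1$. Unless $g$ is said to be fixed, the positive constants $c,C$ and
the sizes of all neighbourhoods are independent of $g\in(0,g_1]$.

\section{The splay state}\label{s:splay}

For complex $s$ let $\chi_s(\phi)=(1-\phi/u_0)^{-s}$ and
\[
\ell_s(X)=\int\chi_s\rho+\frac{\e^{sT}-1}{\alpha}\big[(1+s/\alpha)E+Q\big].
\]
We have $F(\phi,E_0)\chi_s'=s\chi_s$, $\chi_s(0)=1$ and $\chi_s(1)=\e^{sT}$. The
firing rate therefore drops out of the time derivative:
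\begin{equation}\label{ellX}
\frac d{dt}\ell_s(X)=s\ell_s(X)-(\e^{sT}-1)(1+s/\alpha)^2E
+g(E-E_0)\int\chi_s'\rho .
\end{equation}
For the difference $Y=X-\tilde X$ of two solutions this gives
\begin{equation}\label{ellY}
\frac d{dt}\ell_s(Y)=s\ell_s(Y)-\Delta(s)\delta E+gf_s,\qquad
f_s=(E-E_0)\int\chi_s'\delta\rho+\delta E\int\chi_s'(\tilde\rho-\rho_0),
\end{equation}
where, with $\gamma=g/(Tu_0)$,
\[
\Delta(s)=(\e^{sT}-1)(1+s/\alpha)^2-g\int\chi_s'\rho_0,\qquad
g\int\chi_s'\rho_0=\gamma s\,\frac{\e^{(s+1)T}-1}{s+1}.
\]
The equation $\Delta=0$ is the characteristic equation of Ref.~\cite{AV93}.

\begin{lemma}\label{l1}
For $|\alpha-\alpha_c|\le c$, the only possible zeros of $\Delta$ in $\re s\ge0$
are three simple ones, $0$, $s_1(\alpha)$ and $\bar s_1(\alpha)$. Here
$s_1=2\pi i/T+g\tilde s(\alpha,g)$, with $\tilde s$ smooth up to $g=0$ and
$\re\partial_\alpha\tilde s\ge c$. Moreover $s_1(\alpha_c)=i\omega_c$, and
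$\omega_cT=2\pi-g\mu_c$ with $c\le\mu_c\le C$. Finally,
\begin{equation}\label{lower}
|\Delta(i\nu)|\ge c\,(g+|\e^{i\nu T}-1|)\qquad\text{for }|\nu|\ge3\pi/T,
\end{equation}
and, for fixed $g$, $|\Delta(s)|\ge c|\e^{sT}|$ for large $|s|$ with $\re s\ge0$.
\end{lemma}

\emph{Proof.} Put $\varrho=\e^T$, $L(s)=(1+s/\alpha)^2(1+s)$ and
$W=L(s)/(\gamma s)$. Then
\begin{equation}\label{W}
\Delta=\frac{\gamma s}{1+s}\big[\e^{sT}(W-\varrho)-(W-1)\big],\qquad
|W-\varrho|^2-|W-1|^2=(\varrho-1)(\varrho+1-2\re W).
\end{equation}
On the axis $s=i\nu$ one computes
\begin{equation}\label{ReW}
\varrho+1-2\re W=2(\nu^2-\omega_*^2)/(\gamma\alpha^2).
\end{equation}
A nonzero imaginary root must thus be $\pm i\omega_*$. At $i\omega_*$ we have
$\gamma\,\im W=n/\omega_*$, with $n=2b\alpha+3+b+2/\alpha$, and the argument of
$(W-\varrho)/(W-1)$ is $2\arctan[(\varrho-1)/(2\im W)]$. Hence $i\omega_*$ is a
root exactly when $\Theta\in2\pi\mathbb Z$. Since $\omega_*$ increases and
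\[
\omega_*^3\frac d{d\alpha}\frac n{\omega_*}=-(b+b^2)\alpha-3-5b-\frac6\alpha<0,
\]
$\Theta$ goes from $0$ to $\infty$ with $\Theta'>0$.

The function $\Psi=sT+\log[(W-\varrho)/(W-1)]$ equals $i\Theta$ at
$s=i\omega_*(\alpha)$. At that point
$\re\partial_\nu\Psi=2(\varrho-1)\omega_*/(\gamma\alpha^2|W-1|^2)$ is positive and
of order $g$. The root is therefore simple, and implicit differentiation gives
$\re s_1'=\Theta'\,\re(1/\partial_\nu\Psi)\ge cg$. The form of $s_1$ follows
because $s_1=2\pi i/T$ at $g=0$, and the bounds on $\mu_c$ are read from
(\ref{Theta}).

Now let $\re s\ge0$. Since $|1+s/\alpha|\ge1$ and $\gamma(\varrho-1)<T$, the
function $\Delta/s$ has no zero in a half-disc $|s|\le c$ independent of
$\alpha$. Outside it, suppose that $|s|$ is large with $\alpha$ bounded, or that
$\alpha$ is small. Then $|W|\ge|s|^2/(\gamma\alpha^2)$ is large. The bracket in
(\ref{W}) has modulus at least $|\e^{sT}|\,(|W-\varrho|-|\e^{-sT}||W-1|)$. If
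$\re s\ge C/|W|$, the last factor exceeds $1$. Otherwise $\re W\le-c|W|$, and the
factor exceeds $c$ by (\ref{W}). This proves the bound for large $|s|$. It also
shows that the right half-plane contains no root for small $\alpha$, and that
roots can enter it only through the imaginary axis. The second pair enters when
$\Theta=4\pi$.

For $|\nu|\ge3\pi/T$, Eqs.~(\ref{W}) and (\ref{ReW}) give $|\Delta|\ge cg$. Also
$|\Delta|\ge|\e^{i\nu T}-1|-Cg$, and the two bounds imply (\ref{lower}).
\hfill$\square$

\section{Partially synchronized states}\label{s:ps}

In this section we prove Theorem~\ref{t1}. As in Ref.~\cite{MP06}, the unknowns
are the crossing times. We label spikes by $\theta\in\mathbb R$, so that a neuron
firing at $t(\theta)$ fires next at $t(\theta+\beta)$, and we require
\begin{equation}\label{label}
t(\theta+2\pi)=t(\theta)+2\pi/\omega,\qquad \beta=2\pi-g\mu,\qquad
J=1/(\beta t').
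\end{equation}
Here primes denote $d/d\theta$ and $\langle\cdot\rangle$ is the average over
$\theta$. We write $t'=\e^h/(\omega\langle\e^h\rangle)$, with
$\langle h\rangle=\langle t-\theta/\omega\rangle=0$. The parameters
$(\omega,\mu,\alpha)$ range over a small neighbourhood of
$(\omega_c,\mu_c,\alpha_c)$.

Let $Q,E,U$ be the periodic solution of
\[
Q'=\alpha(1/\beta-t'Q),\qquad E'=\alpha t'(Q-E),\qquad U'=t'(E-U).
\]
The map $h\mapsto(Q,E,U)$ is analytic from the Sobolev space $H^k$ to $H^{k+1}$,
for $k\ge1$. The function $u=a+1+gU$ is the potential of a neuron that is never
reset. A neuron reset at $t(\theta)$ has potential
$u(t)-u(t(\theta))\e^{t(\theta)-t}$. It reaches the threshold at
$t(\theta+\beta)$ if and only if
\begin{equation}\label{pq}
p(\theta+\beta)=q(\theta),\qquad p=t+\log(u-1),\qquad q=t+\log u .
\end{equation}
We have $p'=t'\e^{gR_1}$ and $q'=t'\e^{gR_2}$, where
\[
R_1=\frac1g\log\frac{a+gE}{a+gU},\qquad R_2=\frac1g\log\frac{a+1+gE}{a+1+gU}.
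\]
If $S$ is the shift $\theta\to\theta+g\mu$, Eq.~(\ref{pq}) is equivalent to
\begin{equation}\label{G}
\cG(h)\equiv\frac{1-S}g\,h+R_1-SR_2=0,\qquad
\frac\beta\omega=\Big\langle\log\frac u{u-1}\Big\rangle .
\end{equation}
It is enough to make $\cG$ constant, since $p'=\e^{g\cG}Sq'$ and
$\langle p'\rangle=\langle q'\rangle$. Resonances appear as zeros of $1-S$. We
now show that the feedback through $R_1$ and $R_2$ removes all of them beyond the
first harmonic.

\emph{Linear terms.} Let $\|\cdot\|_k$ be the $H^k$ norm, and put
$(f_1,f_2)_k=\int\partial^kf_1\,\partial^kf_2$ and
\[
\tn{\xi}_k^2=\|\xi\|_k^2+g^{-1}\|(1-S)\xi\|_{k+1}^2 .
\]
The operator $\cM=D\cG(0)$ multiplies $\e^{ij\theta}$ by $\cM_j$, where
\[
g\cM_j=A_j-\e^{ijg\mu}B_j,\qquad A_j=1-\frac\varrho{W(ij\omega)},\qquad
B_j=1-\frac1{W(ij\omega)} .
\]
In this formula $\varrho=\bar u/(\bar u-1)$ and $\gamma=g\omega/(\beta\bar u)$,
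with $\bar u=a+1+g\omega/\beta$. They take their previous values when
$\beta=\omega T$. Both $A_j$ and $B_j$ are $1+O(g/j^2)$. By (\ref{W}) and
(\ref{ReW}), $|A_j|^2-|B_j|^2\ge cg/j^2$ for $|j|\ge2$. Since
\[
2g\,\re(\cM_j\bar A_j)=|A_j-\e^{ijg\mu}B_j|^2+|A_j|^2-|B_j|^2,
\]
every $\xi$ containing only harmonics $|j|\ge2$ satisfies
\begin{equation}\label{coerc}
(\cM\xi,A\xi)_{k+1}\ge c\tn{\xi}_k^2,
\end{equation}
where $A$ is the Fourier multiplier $A_j$.

\emph{Nonlinear terms.} Fix a large $k$, and let $h=\re(z\e^{i\theta})+\xi$ be
small in $H^k$. Let $R$ be either $R_1$ or $R_2$, and put $R^{\rm nl}=R-DR(0)h$,
so that $\|R^{\rm nl}\|_{k+1}\le C\|h\|_k^2$. The equations for $E$ and $U$ show
that $R'=\e^h\tilde R(h)$, where $\tilde R:H^k\to H^{k+1}$ is analytic and
$\tilde R(0)=0$. By the Leibniz rule,
\[
\big\|\partial^{k+1}R^{\rm nl}-\e^h\tilde R\,\partial^kh\big\|_1\le C\|h\|_k^2 .
\]
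We pair with $\partial^{k+1}\xi$ and integrate by parts once, using
$2\,\partial^k\xi\,\partial^{k+1}\xi=[(\partial^k\xi)^2]'$. The result is
$|(R^{\rm nl},\xi)_{k+1}|\le C\|h\|_k^2\|\xi\|_k$. The functions $(A-1)\xi$ and
$(S^{-1}A-1)\xi$ have $H^{k+1}$ norm at most $C\tn{\xi}_k$. Therefore
\begin{equation}\label{apriori}
(\cG(h),A\xi)_{k+1}\ge c\tn{\xi}_k^2-C\|h\|_k^2\tn{\xi}_k .
\end{equation}

The same argument applies to the linearization. For $1\le l\le k-2$, the
$\theta$-derivative of $[DR(h)-DR(0)]\zeta$ is $\e^h\tilde R\,\zeta$ plus a term of
$H^{l+1}$ norm at most $C\|h\|_k\|\zeta\|_l$. Hence, if $\zeta$ contains only
harmonics $|j|\ge2$,
\begin{equation}\label{mono}
(D\cG(h)\zeta,A\zeta)_{l+1}\ge(c-C\|h\|_k)\tn{\zeta}_l^2 .
\end{equation}

\emph{Higher harmonics.} Let $\Pi_n$ project on $2\le|j|\le n$, and let $\xi$ lie
in its range. For $z$ small, the right side of (\ref{apriori}) is positive on a
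sphere $\|\xi\|_k=C|z|^2$. By Brouwer's theorem, $\Pi_n\cG=0$ has a solution
$\xi_n$ inside it. By (\ref{mono}) this solution is unique and smooth in
$(z,\omega,\mu,\alpha)$, and
$\|\zeta\|_l\le C\|\Pi_nD\cG(h)\zeta\|_{l+2}$ on the range of $\Pi_n$.

Now differentiate $\Pi_n\cG=0$ with respect to the parameters. A derivative of
$S$ or of $(1-S)/g$ costs one $\theta$-derivative, and inverting $D\cG$ costs two.
By induction, the derivatives of $\xi_n$ of order $l<k/3$ are bounded in
$H^{k-3l}$, uniformly in $n$ and $g$. Letting $n\to\infty$, we obtain a unique
small solution $\xi(z,\omega,\mu,\alpha)=O(|z|^2)$ of all the equations with
$|j|\ge2$. It has any prescribed finite smoothness if $k$ is large enough.

\emph{The reduced equations.} By uniqueness, $\xi$ is equivariant under
translations of $\theta$. The first Fourier coefficient of $\cG$ is therefore
$z\cG_1/2$, where $\cG_1$ depends on $z$ only through $|z|^2$ and equals $\cM_1$
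at $z=0$. The second equation in (\ref{G}) also depends only on $|z|^2$. Passing
to this variable costs only finitely many derivatives, since an even $C^{2m}$
function of $x$ is a $C^m$ function of $x^2$ \cite{W43}.

At $z=0$ the second equation is solved by $\beta/\omega=T$. Its derivative in
$\beta/\omega$ is $1-\gamma(\varrho-1)/T>0$, so it determines $\omega$. For
$s=i\omega=i(2\pi-g\mu)/T$ we then have
\[
\cM_1=\frac{\e^{-sT}\Delta(s)}{g(1+s/\alpha)^2}
=\frac{\e^{-sT}\Delta(s)}{(s-s_1)(1+s/\alpha)^2}
\Big(-\frac{i\mu}T-\tilde s(\alpha,g)\Big).
\]
The first factor is bounded away from zero, and
$\re\partial_\alpha\tilde s\ge c$. The implicit function theorem thus solves
$\cG_1=0$ for $\mu$ and $\alpha$, which gives $\hat\mu,\hat\alpha,\hat\omega$.

The corresponding density is
\[
\rho(\phi,t)=\frac1{\beta q'(\theta)\,(u(t)-\phi)},\qquad\text{where}\quad
q(\theta)=t+\log(u(t)-\phi).
\]
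It is smooth and positive. By (\ref{pq}) it has unit mass, and its flux is
$1/(\beta t')$ at both ends. We let $\hat X(z)$ be the state at $t=0$. By
equivariance, the state at time $t$ is $\hat X(z\e^{i\hat\omega t})$. Its field is
$\hat E=E_0+\re(zE_1)+O(|z|^2)$, with $E_1=-E_0/(1+i\omega_c/\alpha_c)^2\ne0$.
Finally, $t(\theta)$ conjugates the firing map to $\theta\to\theta+\beta$, and
$\beta<2\pi$. This proves Theorem~\ref{t1}.

\section{A Lyapunov functional}\label{s:lyap}

Let $\eta$ be small, let $|\alpha-\alpha_c|\le\eta$, and consider a solution of
finite entropy in $\cU=\{\|X-X_0\|\le\eta\}$. We compare it with the whole
branch, whose members solve the equations for different values of $\alpha$.

Let $\rho^*,J^*,\hat E$ be the density, firing rate and field of $\hat X(z)$. Let
$E^*,Q^*$ be the periodic response to $J^*$ of the last two equations in
(\ref{model}), taken with the \emph{actual} $\alpha$. We set
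\[
X^*(z)=(\rho^*,E^*,Q^*),\qquad r=|\alpha-\hat\alpha(|z|^2)|\,|z| .
\]
Then $X^*=\hat X$ when $r=0$. In general
\begin{equation}\label{mismatch}
E^*-\hat E=(\alpha-\hat\alpha)\big[\re(zE_1d_0)+O(\eta|z|)\big],\qquad
d_0=\partial_\alpha\log(1+i\omega_c/\alpha)^{-2},
\end{equation}
where the bracket is a smooth function of $z$.

Write $\hat X(z)=X_0+\re(zX_1)+O(|z|^2)$. The linearized form of (\ref{ellY}) at
$\alpha_c$ gives $\ell_s(X_1)=\Delta(s)E_1/(s-i\omega_c)$. It follows that
\begin{equation}\label{tangent}
\ell_{s_1}(DX^*(z)v)=\tfrac12\Delta'(i\omega_c)E_1v+O(\eta|v|).
\end{equation}
The condition $\ell_{s_1}(X-X^*(z))=0$ therefore defines $z=O(\|X-X_0\|)$. We put
\[
Y=X-X^*(z),\qquad v=\dot z-i\hat\omega z .
\]

\begin{lemma}\label{l2}
If $\eta$ is small enough, there is a functional $\cL$ on the finite-entropy
states of $\cU$ such that
\[
|\cL-H(\rho|\rho_0)|\le C\|X-X_0\|,\qquad
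\dot\cL\le-cg\,(\|Y\|^2+r^2).
\]
\end{lemma}

The functional has three parts, which control the amplitude, the fast
fluctuations of the field and its slow fluctuations.

\subsection{The amplitude}

The reference density is transported by $\hat E$. Equation (\ref{ellX}) thus gives
\begin{equation}\label{ellmod}
\frac d{dt}\ell_s(Y)=s\ell_s(Y)-\Delta(s)\delta E+\Lambda_s,\qquad
\Lambda_s=gf_s+g(E^*-\hat E)\int\chi_s'\rho^*-\ell_s(DX^*v),
\end{equation}
where $f_s$ is as in (\ref{ellY}) with $\tilde\rho=\rho^*$. Integration by parts
gives $|f_s|\le C\eta\|Y\|\,\|\chi_s''\|_{L^2}$. Since $\ell_{s_1}(Y)=0$ at all
times, $\Lambda_{s_1}=0$. We solve this equation for $v$, using (\ref{mismatch}),
(\ref{tangent}) and $g\int\chi_{s_1}'\rho_0=(\e^{s_1T}-1)(1+s_1/\alpha)^2$. The
coefficient of $(\alpha-\hat\alpha)z$ is $-\partial_\alpha\Delta/\Delta'=s_1'$, so
\begin{equation}\label{v}
v=(\alpha-\hat\alpha)\big[s_1'(\alpha_c)z+gd_1\bar z\big]
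+O\big(g\eta(r+\|Y\|)\big),\qquad |v|\le Cg(r+\eta\|Y\|),
\end{equation}
with $d_1$ a bounded constant. Define
\[
V=\int_0^{|z|^2}(\hat\alpha(x)-\alpha)\,dx
+g(\alpha-\hat\alpha)^2\,\re\frac{id_1\bar z^2}{\omega_c}.
\]
The derivative of the integral is $2(\hat\alpha-\alpha)\re(\bar zv)$. The rotation
of the second term cancels the contribution of $d_1$, which leaves
$\dot V=-2r^2\re s_1'+O(g\eta r(r+\|Y\|))$. By Lemma~\ref{l1},
\begin{equation}\label{Vdot}
\dot V\le-cgr^2+Cg\eta\|Y\|^2 .
\end{equation}

\subsection{The entropy}

Let $H=H(\rho|\rho^*)$, $y=E-\hat E=\delta E+O(r)$, $\delta J=J-J^*$ and
$\delta\psi=\psi(E)-\psi(\hat E)$. Along a characteristic, $\log(\rho/\rho^*)$ has
derivative $-gy\,\partial_\phi\log\rho^*-(D\log\rho^*)v$, and it jumps by
$\delta\psi$ at the reset. We average this with respect to $\rho$. The boundary
condition gives $g[\rho^*(1)-\rho^*(0)]=J^*\psi'(\hat E)$, and $\int D\rho^*v=0$.
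All linear terms therefore cancel:
\begin{equation}\label{Hdot}
\dot H=\delta J\,\delta\psi+J^*\big[\delta\psi-\psi'(\hat E)y\big]
-gy\int\delta\rho\,\partial_\phi\log\rho^*-\int\delta\rho\,(D\log\rho^*)v .
\end{equation}
We have $cg\le\psi'\le Cg$ and $|\psi''|\le Cg^2$, so the last three terms are
$O(g^2y^2+g|y|\|Y\|+|v|\|Y\|)$.

The first term contains $\delta J$, on which we have no pointwise bound. However,
\[
\delta J=\frac1\alpha\frac{d\,\delta Q}{dt}+\delta Q+O(|v|),\qquad
\frac{d\,\delta\psi}{dt}=\alpha\psi'(E)\,\delta Q+O\big(g(|\delta E|+r+|v|)\big).
\]
Moving the time derivative from $\delta Q$ to $\delta\psi$ produces a negative
square:
\begin{equation}\label{diss}
\frac d{dt}\Big(H-\frac{\delta Q\,\delta\psi}\alpha\Big)\le-cg\,\delta Q^2
+Cg(\|Y\|+r)(|\delta E|+r+\eta\|Y\|).
\end{equation}

To pass from $\delta Q$ to the density, let $M=N-\delta Q/\alpha$. It satisfies
\[
\partial_tM+F\partial_\phi M=\delta Q-gy\rho^*+O(|v|),\qquad
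M(0)=M(1)=-\delta Q/\alpha .
\]
Since $\partial_\phi F=-1$,
\[
\frac d{dt}\int M^2\le-\frac12\int M^2
+C(\delta Q^2+\delta E^2+r^2+\eta^2\|Y\|^2).
\]
We also have $d(\delta E^2)/dt\le C|\delta E|(\|Y\|+r)$. Set
\[
\cL_1=H-\frac{\delta Q\,\delta\psi}\alpha+c_1g\int M^2+C_1g\,\delta E^2,
\]
with $c_1$ small and then $C_1$ large. Pinsker's inequality $H\ge2\sup N^2$
implies $\delta Q^2\le C(H+\int M^2)$. By Young's inequality we obtain, for small
$\eta$,
\begin{equation}\label{L1}
\cL_1\ge c(H+g\|Y\|^2)-Cgr^2,\qquad
\dot\cL_1\le-cg\|Y\|^2+Cg(\delta E^2+r^2).
\end{equation}

\subsection{The slow fluctuations}

It remains to compensate the term $\delta E^2$ in (\ref{L1}). We use a
frequency-weighted version of the observability Gramian of linear control theory.
Let $G(s)=\ell_s(Y)/\Delta(s)$ and
\[
\cL_2=g\int_{\mathbb R}|G(i\nu)|^2w(\nu)\,d\nu,\qquad
w(\nu)=\prod_{j=1}^3\frac1{1+\nu^2/(jK)^2}=\sum_{j=1}^3\frac{w_j}{1+\nu^2/(jK)^2}.
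\]
The $w_j$ do not depend on the large constant $K$, and their sum is $1$.

The entire functions $\ell_s(Y)$ and $\Lambda_s$ vanish at $s_1$ and $\bar s_1$.
They also vanish at $0$, by conservation of mass. On $|\nu|\le3\pi/T$ we cancel
these three zeros against those of $\Delta$. The numerators remain bounded, by the
maximum principle. The remaining factor of $\Delta$ is bounded below by
compactness, including at $g=0$. On $|\nu|\ge3\pi/T$ we use (\ref{lower}).
Altogether,
\begin{equation}\label{Gbound}
|G(i\nu)|\le\frac{C(1+\nu^2)\|Y\|}{g+|\e^{i\nu T}-1|},\qquad
\Big|\frac{\Lambda_{i\nu}}{\Delta(i\nu)}\Big|\le
\frac{Cg(1+\nu^2)(r+\eta\|Y\|)}{g+|\e^{i\nu T}-1|}.
\end{equation}
The integral of $g/(g+|\e^{i\nu T}-1|)^2$ over one period is bounded uniformly in
$g$, and $w=O(\nu^{-6})$. Hence $0\le\cL_2\le C_K\|Y\|^2$. From (\ref{ellmod}) we
have $\dot G=sG-\delta E+\Lambda_s/\Delta$, so that
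\[
\dot\cL_2\le-2g\,\delta E\;\re\!\int G(i\nu)w\,d\nu+C_Kg\|Y\|(r+\eta\|Y\|).
\]

By Lemma~\ref{l1}, $G$ is holomorphic and $O(1+|s|)$ in the right half-plane.
Closing the contour there gives $\int Gw\,d\nu=\pi\sum_jw_j\,jK\,G(jK)$. For large
real $s$ we have $\|\chi_s'\|_{L^2}\le Cs^{1/2}\e^{sT}$ and
$\Delta=\e^{sT}(s/\alpha)^2(1+O(1/s))$. It follows that
$sG(s)=\delta E+O(s^{-1/2}\|Y\|)$, and therefore
\begin{equation}\label{L2}
\dot\cL_2\le-2\pi g\,\delta E^2+CgK^{-1/2}\|Y\|^2+C_Kg\|Y\|(r+\eta\|Y\|).
\end{equation}

Now let $\cL=\cL_1+C_2\cL_2+C_3V$. We first choose $C_2$ to absorb $\delta E^2$ in
(\ref{L1}), and then $K$ to make the second term of (\ref{L2}) negligible. Next we
choose $C_3$ so that (\ref{Vdot}) absorbs all the terms in $r^2$, including the
one obtained from $r\|Y\|$ by Young's inequality. Finally we take $\eta$ small.
This proves the second inequality of Lemma~\ref{l2}. The first one follows from
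$\log(\rho^*/\rho_0)=O(|z|)$ and the bounds on the other terms. \hfill$\square$

\subsection{Proof of Theorem \ref{t2}}

(i) We reduce $\eta$ so that $\hat\alpha'\ge\kappa/2$ on the range of $|z|^2$
that occurs in $\cU$. We take $\alpha$ so close to $\alpha_c$ that $\Gamma$ lies
in the interior of $\cU$, and we let $x_*$ solve $\hat\alpha(x_*)=\alpha$. From
now on $g$ is fixed.

If a solution stays in $\cU$, then $\cL$ decreases and is bounded below. Hence the
entropy is bounded and $\int^\infty(\|Y\|^2+r^2)\,dt<\infty$. The quantities $r$,
$\delta E$ and $\int M^2$ are Lipschitz in time, so they tend to zero. The entropy
bound makes $N$ equicontinuous in $\phi$, so $M\to0$ uniformly. Then
$\delta Q=-\alpha M(0)\to0$, and $\|Y\|\to0$. Since $r\to0$, the continuous
function $|z|^2$ tends to $0$ or to $x_*$.

(ii) For small $\eta$, $V$ exceeds its value on $\Gamma$ by at least
$c(|z|^2-x_*)^2$, whereas $r^2\le C\eta^2(|z|^2-x_*)^2$. With (\ref{L1}) this
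gives
\[
\cL-\cL|_\Gamma\ge c\big[H+\|Y\|^2+(|z|^2-x_*)^2\big].
\]
Thus $\cL-\cL|_\Gamma$ tends to zero if and only if $d(X)$ does. Since $\cL$
decreases, a solution with small $d(X(0))$ keeps $d$ small and never leaves $\cU$.
It stays away from $X_0$, so it converges to $\Gamma$ by (i).

(iii) Fix $\alpha$ as well. Let $\mathcal W\subset\cX$ be the closed set of states
whose forward orbit satisfies $\|X-X_0\|\le\eta'$. We claim that, for small
$\eta'$, two distinct states of $\mathcal W$ cannot differ in $E$ alone. Then
$\mathcal W$ is nowhere dense. So are its preimages under the time-$n$ maps, which
are continuous and open, and these preimages cover the set in question.

To prove the claim, let $Y=X-\tilde X$ be the difference of two such solutions,
with $\delta\rho(0)=0$ and $\delta Q(0)=0$. Put $\sigma=\re s_1/2>0$ and
$[f]=\int_0^\infty\e^{-\sigma t}|f|\,dt$. Let $\delta n=\int_0^t\delta J$ and
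$\tilde N=N-\delta n$. Then
\[
\partial_t\tilde N+F\partial_\phi\tilde N=-g\,\delta E\,\tilde\rho,\qquad
\tilde N(0,t)=\tilde N(1,t)=-\delta n .
\]
The integral $I=\int|\tilde N|\chi_{\sigma/2}/(u_0-\phi)$ therefore obeys
\[
\dot I\le(\sigma/2+C\eta')I-c|\delta n|+C|\delta E|,\qquad I(0)=0,
\]
so that $[I]+[\delta n]\le C[\delta E]$. Since
$\delta Q=\alpha\,\delta n-\alpha^2\e^{-\alpha t}*\delta n$, we obtain
\begin{equation}\label{weighted}
\big[\|N\|_{L^1}\big]+[\delta Q]\le C[\delta E].
\end{equation}
In particular, the function $\e^{-\sigma t}\delta E$, extended by zero to $t<0$,
has total variation at most $C(|\delta E(0)|+[\delta E])$. Mollify it on a scale
$\epsilon$, with a kernel whose Fourier transform is smooth and compactly
supported. This changes it in $L^1$ by at most
$C\epsilon(|\delta E(0)|+[\delta E])$.

On the other hand, the Laplace transform of (\ref{ellY}) is
\begin{equation}\label{laplace}
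\Delta(s)\int_0^\infty\e^{-st}\delta E\,dt
=\ell_s(Y(0))+g\int_0^\infty\e^{-st}f_s\,dt .
\end{equation}
Here $f_s$ is a linear functional of $\chi_s\in C^2$, of norm at most
$C\eta'(\|N\|_{L^1}+|\delta E|)$. On the line $\re s=\sigma$, the function
$\Delta$ has no zeros. After multiplication by the transform of the kernel,
$\chi_s/\Delta$ is a smooth, compactly supported function with values in $C^2$, so
its inverse Fourier transform is integrable. By (\ref{weighted}), the mollified
function thus has $L^1$ norm at most $C_\epsilon(|\delta E(0)|+\eta'[\delta E])$.

Taking $\epsilon$ small and then $\eta'$ small, we get
$[\delta E]\le C|\delta E(0)|$. At $s=s_1$, Eq.~(\ref{laplace}) now yields
$|\ell_{s_1}(Y(0))|\le C\eta'|\delta E(0)|$. The left side is a fixed nonzero
multiple of $|\delta E(0)|$, because $\e^{s_1T}\ne1$. Hence $\delta E(0)=0$ for
small $\eta'$. \hfill$\square$

\section{Perturbative analysis}\label{s:pert}

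We first compute $\kappa$ in the two limits of Theorem~\ref{t3}, and then prove
Theorem~\ref{t4}.

\subsection{Weak coupling}

The construction of Sec.~\ref{s:ps} also works at $g=0$, with $(1-S)/g$ replaced
by $-\mu\partial_\theta$ and $\tn{\cdot}$ by $\|\cdot\|$. By uniqueness and the
uniform bounds, $\hat\alpha'(0)$ and $\hat\mu'(0)$ are continuous at $g=0$. The
calculation there is analogous to the expansion of Ref.~\cite{PR15}.

At $g=0$ the frequency is $\Omega=2\pi/T$, and $\alpha_c^2+2\alpha_c=\Omega^2$.
The first equation in (\ref{G}) becomes $\mu h'=\dot U/[a(a+1)]$, and
$h'=\frac d{dt}(2\pi J)^{-1}$. Write $J=(1+x)/T$, with
$x=\sum_{j\ne0}x_j\e^{ij\Omega t}$, and let $L_j=L(ij\Omega)$. Since $L(d/dt)U=J$,
\[
x_j/L_j=k\,\big[(1+x)^{-1}\big]_j\quad(j\ne0),\qquad k=\mu a(a+1)T^2/2\pi .
\]
For $x_1=\varepsilon$ real, so that $\varepsilon\sim|z|/2$, the first two
harmonics give
\[
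1/L_1+k=k(2x_2-3\varepsilon^2)+O(\varepsilon^4),\qquad
(1/L_2+k)x_2=k\varepsilon^2+O(\varepsilon^4).
\]
At threshold
\begin{gather*}
L_1=-\frac1k=-\frac{2(\alpha+1)^2}\alpha,\qquad
L_2-L_1=-\frac{3(\alpha+2)}\alpha(2\alpha+1+2i\Omega),\\
\partial_\alpha\log L_1=-\frac{\alpha+2+i\Omega}{\alpha(\alpha+1)} .
\end{gather*}
The increments of $\mu$ and $\alpha$ thus satisfy, to leading order,
\[
\frac{\delta\mu}\mu-\frac{\alpha+2+i\Omega}{\alpha(\alpha+1)}\,\delta\alpha
=\varepsilon^2\Big[\frac{4(\alpha+1)^2}{3(\alpha+2)(2\alpha+1+2i\Omega)}-1\Big].
\]
Separating real and imaginary parts, with $\alpha=\alpha_c$, we find
\begin{equation}\label{kappa0}
\kappa=\frac{2\alpha(\alpha+1)^3}{3(\alpha+2)(8\alpha^2+12\alpha+1)},\qquad
\frac{\hat\mu'(0)}{\mu_c}=
-\frac{8\alpha^3+32\alpha^2+19\alpha-14}{12(\alpha+2)(8\alpha^2+12\alpha+1)} .
\end{equation}
The cubic has a single positive root, and $\alpha_c$ is strictly increasing in
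$a$. This proves Theorem~\ref{t3} in case (i).

\subsection{Weak leak}

Now fix $g$ and let $a\to\infty$, so that $T\to0$ and $aT\to1-g$. We measure time
in units of $T$, and keep the same letters for the rescaled rates. The leak is
then $T$. We put $g\mu=T\tilde\mu$ and $\varsigma=\sqrt{1-g}$. By (\ref{Theta}),
the critical values tend to $\omega=2\pi$, $\alpha=2\pi/\varsigma$ and
$\tilde\mu=g/(2\varsigma)$.

In these units $\dot U=T(E-U)$, so $U$ tends to the time average of $E$. After
multiplication of $\cG$ by $g/T$, Eqs.~(\ref{G}) have the limit
\[
-\tilde\mu\,(h+\log F_\infty)'=1/F_\infty-1,\qquad \omega=2\pi,\qquad
F_\infty=1-g+gE .
\]
The numbers $\hat\alpha'(0)$ and $\hat\mu'(0)$ come from an expansion to third
order in $z$. It involves finitely many harmonics, and the only divisions are by
$\cM_2$ and by the Jacobian of the reduced equations. The following calculation
shows that both have nonzero limits after rescaling. We may therefore compute with
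the limit equations.

Set $1+x=2\pi t'F_\infty$ and $k=2\pi/\tilde\mu$. Then $F_\infty=1+\dot x/k$ and
$J=F_\infty/(1+x)$. The equation for the field becomes
\[
\Big(1+\frac1\alpha\frac d{dt}\Big)^2\dot x=g\,\frac{\dot x-kx}{1+x},
\]
which is the reduced system of Ref.~\cite{MP06} in other variables. Let
$s=2\pi i$ and $\mathcal P(s)=s(1+s/\alpha)^2-gs+gk$, and expand
\[
x=\varepsilon^2x_0+(\varepsilon\e^{st}+\varepsilon^2x_2\e^{2st}+{\rm c.c.})
+O(\varepsilon^3).
\]
To leading order, the harmonics $0$, $2$ and $1$ give
\[
x_0=2,\qquad \mathcal P(2s)x_2=g(k-s),\qquad
\mathcal P(s)=g\varepsilon^2\big[k(1+2x_2)-s(1+x_2)\big].
\]
At threshold $gk=4\pi\varsigma$ and
$\mathcal P(2s)=-12\pi\varsigma(1+i\varsigma)$, so that
$x_2=-1/6+i/(6\varsigma)$. Since
$\mathcal P(s)=gk-8\pi^2/\alpha+2\pi i(1-g-4\pi^2/\alpha^2)$, we conclude that
\begin{equation}\label{kappa1}
\frac{\delta\alpha}\alpha=\frac{4-5g}{12(1-g)}\,\varepsilon^2,\qquad
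\frac{\delta\mu}\mu=-\frac{2-g}{6(1-g)}\,\varepsilon^2 .
\end{equation}
This completes the proof of Theorem~\ref{t3}. As a check, (\ref{kappa0}) for large
$\alpha$ agrees with (\ref{kappa1}) for small $g$.

Equation (\ref{kappa1}) confirms the supercritical onset seen in Ref.~\cite{MP06}
for weak leak and $g=0.4$. For $g>4/5$, instead, pS states exist where the splay
state is still linearly stable.

\subsection{Global convergence}

We must show that every solution eventually stays in $\cU$. The idea is that each
excursion costs a fixed amount of the entropy $H_0=H(\rho|\rho_0)$. We call
\emph{window} a time interval of length between $1/g$ and $2/g$, which begins at
least $1/g$ after the uniform bound on $E,Q$ of Sec.~\ref{s:model} has set in.

\begin{lemma}\label{l3}
For every $\eta'>0$ there is $c(\eta')>0$ with the following property. Given
$\epsilon>0$, let $g$ and $|\alpha-\alpha_c|$ be small enough. Then, for all
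solutions of finite entropy, $H_0$ increases by at most $\epsilon$ over any window.
It decreases by at least $c(\eta')$ over any window containing a time at which
$\|X-X_0\|\ge\eta'$.
\end{lemma}

\emph{Proof.} Consider any sequence of solutions and windows with $g\to0$ and
$\alpha-\alpha_c\to0$. Let each window begin at $t=0$, put $\tau=gt$, and let
$\delta$ denote differences from $X_0$. The phase of a neuron is
$\vartheta=-\Omega\log(1-\phi/u_0)$, with $\Omega=2\pi/T$. The angle
$x=\vartheta-\Omega t$ obeys $\dot x=g\Omega\,\delta E/(u_0-\phi)=O(g)$. Along a
subsequence, its distribution therefore converges weakly, uniformly in $\tau$, to
a continuous curve of probability measures. These may have atoms. Let $m_j(\tau)$
be the limiting average of $\e^{ijx}$.

Over a bounded range of $t$, the solution is asymptotic to the uncoupled periodic
motion with this distribution, since $E$ and $Q$ forget their past exponentially.
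The error tends to zero uniformly for $E$, and in mean square for the bounded
quantities $Q$ and $N$. In the uncoupled motion
\[
\delta E=\sum_{j\ne0}\frac{m_j\e^{ij\Omega t}}{T(1+ij\Omega/\alpha)^2},\qquad
\frac1{u_0-\phi}=k_0T\sum_j\frac{\e^{ij\vartheta}}{1-ij\Omega},\qquad
k_0=\frac1{a(a+1)T^2}.
\]
Averaging the equation of each neuron over one period gives the phase model of
Ref.~\cite{PR15}:
\begin{equation}\label{avg}
\frac{dm_j}{d\tau}=ij\Omega k_0\sum_{l\ne0}\frac{m_lm_{j-l}}{L_l}.
\end{equation}

Identity (\ref{Hdot}) holds without any smallness assumption when the reference
state is $X_0$. We integrate its first term by parts, as in (\ref{diss}). The
change of $H_0$ over the window is then
\[
g\int\Big[\frac{2\,\delta Q\,\delta E-\delta Q^2}{a(a+1)}
-\delta E\int\frac{\delta\rho}{u_0-\phi}\Big]dt+O(g).
\]
By Parseval's formula and $\alpha_c^2+2\alpha_c=\Omega^2$ at $g=0$, this tends to
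\[
k_0\int\sum_{j\ne0}|m_j|^2\,\re\frac{ij\Omega}{L_j}\,d\tau
=-\frac{k_0\Omega^4}{\alpha^2}\int\sum_{j\ne0}
\frac{j^2(j^2-1)}{|L_j|^2}\,|m_j|^2\,d\tau\le0 .
\]

If this limit is zero, then $m_j\equiv0$ for $|j|\ge2$. Equation (\ref{avg}) with
$j=2$ forces $m_1\equiv0$ as well. The limit measure is then uniform, so the
distribution functions converge uniformly, and $\|X-X_0\|\to0$ throughout the
window. Both assertions follow by contradiction. \hfill$\square$

\medskip
\emph{Proof of Theorem \ref{t4}.} By (\ref{kappa0}), $\kappa\ge c$ for small $g$.
Hence Lemma~\ref{l2} and Theorem~\ref{t2}(i) hold with the same $\eta$ and the
same range of $\alpha-\alpha_c$ for all small $g$. Let $c_0=c(\eta)$. Choose
$\eta_1<\eta$ so that $|\cL-H_0|\le c_0/8$ whenever $\|X-X_0\|\le\eta_1$. Take
$g_0$ and $\epsilon_0$ so small that Lemma~\ref{l3} applies to both $\eta$ and
$\eta_1$, with $\epsilon=c_0/2$.

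A solution of finite entropy returns to $\|X-X_0\|\le\eta_1$ at arbitrarily late
times, since otherwise $H_0$ would become negative. Let $t_0$ be a sufficiently
late return time, and let $t_{n+1}$ be the first return time not earlier than
$t_n+1/g$.

If the solution stays in $\cU$ on $[t_n,t_{n+1}]$, then
$\cL(t_{n+1})\le\cL(t_n)$. If it does not, divide this interval into windows. Each
window after the first contains a time with $\|X-X_0\|>\eta_1$, so $H_0$ decreases
over it. Over the first window $H_0$ increases by at most $c_0/2$, and over a
window containing the exit it decreases by at least $c_0$. Hence
\[
\cL(t_{n+1})\le\cL(t_n)-c_0/4 .
\]
Since $\cL(t_n)\ge-c_0/8$, this can happen only finitely often. The solution thus
eventually stays in $\cU$, and converges to $\Gamma$ or to $X_0$. The proof of
Theorem~\ref{t2}(iii) uses only Lemma~\ref{l1} and $\re s_1>0$, so it applies
throughout the present range and gives the last assertion. \hfill$\square$

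\section{Conclusions and perspectives}

Near a supercritical onset, pS is an attractor of the noiseless LIF ensemble. At
weak coupling and just above threshold it attracts generic square-integrable
initial conditions, and no solution of finite entropy can end in clusters or in
collective chaos. The relaxation comes from the discontinuity of the force field.
The reset changes the density by a factor that depends on the mean field,
Eq.~(\ref{psi}), and the mean field lags behind the spikes. Together these
produce the dissipation in Eq.~(\ref{diss}).

The same effect accounts, near the onset, for the absence of locking noticed in
Ref.~\cite{MP06}. In an externally forced neuron, a resonant harmonic opens an
Arnold tongue. In the self-consistent problem the density adjusts so as to cancel
that harmonic, and inequality (\ref{coerc}) guarantees that it can do so at every
order.

Several questions remain open. We have proved weak convergence to the orbit,
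without a rate or an asymptotic phase. The sign of $\kappa$ is decided by a finite
calculation for any $(a,g)$, but we have carried it out only in two limits, and
the curve $\kappa=0$ that approaches $g=4/5$ remains to be traced. Our results do
not cover finite ensembles, or values of $\alpha$ far above threshold. For the
latter problem, it may help that the cancellation leading to Eq.~(\ref{Hdot})
holds around any smooth positive solution.

\end{document}
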